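# An efficiency guarantee for modal regression relative to median regression in partially linear varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaussian-kernel modal regression with an optimally chosen bandwidth is known to be at least as efficient as least squares. We ask how much it can lose to median regression, which is not a limit of the modal family. For errors independent of the covariates, we prove that the relative efficiency, defined by the usual asymptotic variance formulas, is at least $\pi e/32=0.2668\ldots$ for every bounded error density that is continuous at its median. Over symmetric unimodal densities the best possible constant lies between 0.407 and 0.427. Positive guarantees follow for composite quantile, Wilcoxon and Huber regression, and none holds in the opposite direction. The guarantee against the median is lost if the bandwidth is kept above a fixed multiple of the error standard deviation. For symmetric unimodal errors and a bounded regular design, a $B$-spline modal estimator whose bandwidth is selected on a small subsample attains the optimal variance, with no moment or smoothness condition on the errors.

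**Keywords** Modal regression · Median regression · Asymptotic relative efficiency · Bandwidth selection · Partially linear varying coefficient model

## 1 Introduction

Consider the semiparametric partially linear varying coefficient model (SPLVCM)

$$Y=\mathbf X^T\boldsymbol\alpha(U)+\mathbf Z^T\boldsymbol\beta+\varepsilon,\tag{1}$$

where $U\in[0,1]$, $\boldsymbol\alpha(\cdot)$ is a vector of unknown functions and $\boldsymbol\beta$ is an unknown vector. Throughout, $\varepsilon$ is independent of the covariates and has density $f$.

Several robust methods are available for this model. Wang et al. (2009) studied quantile regression, and Kai et al. (2011) studied composite quantile regression (CQR). Zhao et al. (2014), following Yao et al. (2012), proposed modal regression with a Gaussian kernel whose bandwidth $h$ minimizes the asymptotic variance. The same loss appears as the exponential squared loss in Wang et al. (2013).

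Such methods are often justified by a worst-case efficiency. The classical example is the bound 0.864 of Hodges and Lehmann (1956) for Wilcoxon procedures relative to least squares; Zou and Yuan (2008) and Kai et al. (2011) give related bounds for CQR. For modal regression, Yao et al. (2012) and Zhao et al. (2014, Remark 2) observed that the optimal bandwidth never loses to least squares. This holds because least squares is the limit $h\to\infty$.

However, the practical alternative to modal regression is another robust method, and Zhao et al. (2014) motivate their proposal partly by the inefficiency of quantile regression. No limiting argument settles that comparison. As $h\to0$ the modal estimator approaches a mode estimator, whose variance factor diverges for smooth densities. It is therefore natural to ask whether optimally tuned modal regression can be arbitrarily less efficient than median regression.

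To our knowledge this question has not been studied. Tuning by estimated variance goes back to Jaeckel (1971) and Yohai (1974), but trimmed means and Huber estimators have the median as a limit, so the question does not arise there. The same is true of the optimal convex losses of Feng et al. (2024). Bellec and Koriyama (2023) and Dæhlen et al. (2026) study the effect of data-driven tuning within a given family. Yamasaki and Tanaka (2020) optimize the kernel when $h\to0$. Full efficiency can be reached by estimating the whole score function (Stone 1975; Bickel 1982), whereas modal regression estimates one number.

The main goal of this paper is to show that this one number gives a universal guarantee. Tuned modal regression needs asymptotically at most 3.75 times as many observations as median regression for any bounded error density continuous at its median. For symmetric unimodal densities the factor is at most 2.46, and it cannot be replaced by 2.34. The proofs use the heat equation for the Gaussian kernel, familiar from scale-space methods (Chaudhuri and Marron 2000), to turn a variance bound at all bandwidths into a bound on the height of $f$.

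Section 2 defines the efficacies to be compared, and Sect. 3 states the guarantees. Section 4 shows that small bandwidths must be searched and gives a data-driven estimator that attains the guarantee. Section 5 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Estimation methods and their efficacies

### 2.1 Modal regression

Let $B(u)$ be a $B$-spline basis with $K$ interior knots. Put
$$\mathbf D=(\mathbf Z^T,\ \sqrt K\,\mathbf X^T\otimes B(U)^T)^T,$$
and let $\boldsymbol\theta=(\boldsymbol\beta^T,\boldsymbol\gamma^T)^T$ be its coefficient vector. With $\phi_h$ the $N(0,h^2)$ density, modal regression maximizes

$$Q_h(\boldsymbol\theta)=\sum_i\phi_h(Y_i-\mathbf D_i^T\boldsymbol\theta).\tag{2}$$

Define
$$\Pi(u)=\mathrm E(\mathbf X\mathbf X^T|U=u)^{-1}\mathrm E(\mathbf X\mathbf Z^T|U=u),\qquad \check{\mathbf Z}=\mathbf Z-\Pi(U)^T\mathbf X,\qquad \Sigma=\mathrm E\,\check{\mathbf Z}\check{\mathbf Z}^T.$$
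An estimator of $\boldsymbol\beta$ has *efficacy* $J$ if its asymptotic covariance is $\Sigma^{-1}/(nJ)$.

Let $c_h$ be any maximizer of $c\mapsto\mathrm E\phi_h(\varepsilon-c)$, and let $M(h)$ be the maximum. The efficacy of modal regression is

$$J(h)=\frac{F(h)^2}{G(h)},\qquad F(h)=\mathrm E\phi_h''(\varepsilon-c_h),\qquad G(h)=\mathrm E\{\phi_h'(\varepsilon-c_h)^2\}.\tag{3}$$

If $f$ is symmetric and unimodal, then $c_h=0$, and $1/\{\sigma^2J(h)\}$ is the ratio $r(h)$ of Zhao et al. (2014), where $\sigma^2=\mathrm{var}(\varepsilon)$. For skewed errors, (3) is their formula applied to $\varepsilon-c_h$, the shift being absorbed by an intercept in $\mathbf X$. We write
$$J^*=\sup_{h>0}J(h).$$
Letting $h\to\infty$ gives the known bound $J^*\ge1/\sigma^2$.

### 2.2 Competing methods

Let $q_\tau$ be the $\tau$th quantile of $\varepsilon$, and suppose that $f$ is continuous at the quantiles that appear. The standard efficacies are the following.

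- Quantile regression: $f(q_\tau)^2/\{\tau(1-\tau)\}$. For the median this is $4f(q_{1/2})^2$.
- CQR with $k$ equally spaced quantiles: $12\{\sum_{j=1}^kf(q_{j/(k+1)})\}^2/\{k(k+2)\}$.
- Wilcoxon regression: $12(\int f^2)^2$.
- An M-estimator with score $\chi$ and centre $c$: $\{\mathrm E\chi'(\varepsilon-c)\}^2/\mathrm E\chi(\varepsilon-c)^2$.

We call $\chi\not\equiv0$ a *concave score* if it is odd, continuous, nondecreasing and concave on $[0,\infty)$. Huber's score with any cutoff and the $L_p$ scores with $1<p\le2$ are examples.

The results of Sects. 3 and 4.1 are inequalities between these numbers and use no limit theorem.

## 3 Efficiency guarantees

The first result needs no symmetry, unimodality, smoothness or moments.

**Theorem 1** *For every density $f$, every choice of the maximizers $c_h$ and every $h_0>0$,*

$$\sup_{h\ge h_0}J(h)\ \ge\ \frac{\pi e}{8}\,M(h_0)^2 .\tag{4}$$

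*Consequently $J^*\ge(\pi e/8)\|f\|_\infty^2$, and $J^*=\infty$ if $f$ is essentially unbounded.*

*Remark 1* The Fisher information satisfies $I(f)\ge4\|f\|_\infty^2$, and $J(h)\le I(f)$ by the Cauchy–Schwarz inequality. Theorem 1 says that the first inequality survives, with a smaller constant, when the supremum over all scores that defines $I(f)$ is restricted to the Gaussian modal scores.

Next, let $\mathcal F$ be the class of bounded densities that are even and nonincreasing on $(0,\infty)$, with $f(0)=f(0+)$. Define
$$\mathcal E(f)=\frac{J^*}{4f(0)^2},\qquad \mathcal E^*=\inf_{f\in\mathcal F}\mathcal E(f).$$
Thus $\mathcal E^*$ is the worst-case efficiency of tuned modal regression relative to median regression. Let

$$f_*(x)=\frac{45}{16}\Big(1-\sqrt{|x|}\Big)\Big(1-\sqrt{|x|}+\frac{|x|}{9}\Big),\qquad |x|\le1,\tag{5}$$

with $f_*=0$ elsewhere, and put $b=\frac12\int_{-1}^1(1-v^2)^{-1/4}\,dv=1.198140\ldots$

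**Theorem 2** *The density $f_*$ belongs to $\mathcal F$, and*

$$0.407\ \le\ \mathcal E^*\ \le\ \mathcal E(f_*)=\frac{16b}{45}=0.4260\ldots$$

*Remark 2* The density $f_*$ is within five percent of being least favourable. Its square-root cusp is the critical shape. If $f(0)-f(x)$ behaves like $|x|^\gamma$ near zero, with $0<\gamma\le2$, then $J(h)$ is of order $h^{2\gamma-1}$ as $h\to0$. A sharper cusp is therefore exploited by a small bandwidth.

Since the bounds involve only the height of $f$, they apply to other competitors as well.

**Corollary 1** *For bounded $f$, the ratio of $J^*$ to each efficacy in Sect. 2.2 is at least the value in Table 1.*

**Table 1** Guaranteed relative efficiency of tuned modal regression

| Competitor | Any bounded $f$ | $f\in\mathcal F$ |
|---|---|---|
| Median regression | $\pi e/32$ | $0.407$ |
| Quantile regression at level $\tau$ | $\pi e\,\tau(1-\tau)/8$ | $1.628\,\tau(1-\tau)$ |
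| CQR, Wilcoxon, any concave score | $\pi e/96$ | $0.135$ |

## 4 Bandwidth selection

### 4.1 The role of small bandwidths

Zhao et al. (2014) search a grid that starts at half the estimated standard deviation. Part (i) below shows that such a restriction removes the guarantee. Part (ii) shows that, without the restriction, the comparison is one-sided.

**Proposition 1** *Let $f=(1-w)\phi_1+w\phi_\delta$ and let $\delta\to0$.*

(i) *If $w=\delta^{1/2}$, then $\sup_{h\ge c\sigma}J(h)/\{4f(0)^2\}\to0$ for every fixed $c>0$.*

(ii) *If $w=\delta^{5/4}$, then $J^*\to\infty$. The efficacies of median regression, CQR, Wilcoxon regression and all concave scores remain uniformly bounded.*

### 4.2 A data-driven estimator

The empirical criterion still needs a lower search limit. For any sample of residuals, the one nearest zero dominates the empirical version of (3) as $h\downarrow0$ and sends it to infinity. We therefore let the limit decrease slowly. As in Bickel (1982), tuning uses a vanishing fraction of the data.

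**Step 1** From the first $n_1=\lfloor n/\log n\rfloor$ observations, compute the pilot $\tilde{\boldsymbol\theta}$ that minimizes $\sum_i\log\cosh(Y_i-\mathbf D_i^T\boldsymbol\theta)$.

**Step 2** Let $\hat F(h)$ and $\hat G(h)$ be the averages of $\phi_h''$ and $(\phi_h')^2$ over these $n_1$ residuals. Choose $\hat h$ to maximize $\hat J(h)=\hat F(h)^2/\hat G(h)$ over $[1/\log n,\ \log n]$.

**Step 3** On the remaining observations, maximize $Q_{\hat h}$ over $\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|\le n^{-1/4}$. Denote the result by $\hat{\boldsymbol\theta}=(\hat{\boldsymbol\beta}^T,\hat{\boldsymbol\gamma}^T)^T$.

**Theorem 3** *Suppose that conditions (C1)–(C3) in the Appendix hold; in particular, $f$ is symmetric and unimodal and the covariates are bounded. Then $J(\hat h)\to J^*$ and $\hat J(\hat h)/J(\hat h)\to1$ in probability, and*

$$\sqrt{nJ(\hat h)}\,(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{\mathrm d}N(0,\Sigma^{-1}).$$

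*Hence $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{\mathrm d}N(0,\Sigma^{-1}/J^*)$, where*

$$\frac1{J^*}\le\min\Big\{\sigma^2,\ \frac{2.46}{4f(0)^2}\Big\}.$$

*The values $\sigma^2=\infty$ and $J^*=\infty$ are allowed. In the latter case the limit is zero.*

## 5 Concluding remarks

Tuned modal regression loses at most a constant factor to median regression, and it can gain an unbounded factor. To keep this protection, the lower end of the bandwidth search must be allowed to tend to zero.

The results have several limitations. We bracket $\mathcal E^*$ but do not determine it. We do not claim that $\pi e/32$, or the constants in the last two rows of Table 1, are optimal. Theorem 3 holds for each fixed symmetric unimodal density, not uniformly over densities. It concerns a local maximizer of the unpenalized criterion, with the bandwidth selected on a separate subsample.

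## 6 Appendix

The following conditions are used only for Theorem 3.

(C1) The observations are independent and identically distributed. The error is independent of the covariates, and its density is even and nonincreasing on $(0,\infty)$.

(C2) The density of $U$ is bounded away from zero and infinity on $[0,1]$. The vector $\mathbf V=(\mathbf X^T,\mathbf Z^T)^T$ is bounded and has fixed dimension. The eigenvalues of $\mathrm E(\mathbf V\mathbf V^T|U=u)$ are bounded away from zero uniformly in $u$.

(C3) The components of $\boldsymbol\alpha$ are $r\ge2$ times continuously differentiable, and $\Pi$ is Lipschitz. The splines have fixed order at least $r$ and quasi-uniform knots, with $K\asymp n^{1/(2r+1)}$.

Below, $C$ and $c$ denote positive constants. For symmetric unimodal $f$ we use
$$\psi_h(x)=xe^{-x^2/(2h^2)},\qquad a(h)=\mathrm E\psi_h'(\varepsilon),\qquad s(h)=\mathrm E\psi_h(\varepsilon)^2 .$$
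Then $J=a^2/s$, $0\le a\le1$, and $s$ is increasing.

### Proof of Theorem 1

Put
$$L(h)=\sqrt{2\pi}\,hM(h)=\max_c\mathrm E\exp\{-(\varepsilon-c)^2/(2h^2)\}.$$
The function $L$ is positive and nondecreasing, and it tends to one as $h\to\infty$. It is locally Lipschitz, because the functions being maximized have $h$-derivatives bounded by $C/h$.

Let $W=(\varepsilon-c_h)^2/h^2$ and $\mu=\mu(h)=\mathrm E(We^{-W/2})/L(h)$. The function $L$ dominates the expectation with $c$ fixed at $c_h$ and touches it at $h$. Hence, wherever $L$ is differentiable,

$$\frac{d\log L}{d\log h}=\mu.\tag{6}$$

Direct calculation gives
$$F(h)=-\frac{L(1-\mu)}{\sqrt{2\pi}\,h^3},\qquad G(h)=\frac{\mathrm E(We^{-W})}{2\pi h^4}.$$
Since $c_h$ is a maximizer, $F(h)\le0$, so $0<\mu\le1$.

The function $w\mapsto we^{-w/2}$ is concave on $[0,4]$ and decreasing on $[2,\infty)$. Its tangent at $\mu$ has positive slope, so it lies above the function on all of $[0,\infty)$. Integrating the tangent inequality against the probability measure $e^{-W/2}d\mathrm P/L$ gives $\mathrm E(We^{-W})\le L\mu e^{-\mu/2}$. Therefore

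$$J(h)\ge\frac{L}{h^2}\cdot\frac{(1-\mu)^2e^{\mu/2}}{\mu}.\tag{7}$$

Let $J_0\in(0,\infty)$ be any upper bound for $J$ on $[h_0,\infty)$. If there is none, (4) is trivial. Define
$$\xi(h)=\log\frac{J_0h^2}{L(h)},\qquad t=\frac{\mu}{2-\mu}\in(0,1].$$
By (6), $d\xi/d\log h=2-\mu\in[1,2]$ almost everywhere. So $\xi$ is a bi-Lipschitz function of $\log h$ with range $[\xi_0,\infty)$, where $\xi_0=\xi(h_0)$, and $d\log L/d\xi=t$.

In these variables (7) gives $S(t)\le\xi$, where
$$S(t)=\log\frac{(1-t)^2}{2t(1+t)}+\frac{t}{1+t}.$$
The function $S$ decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$, so $t\ge S^{-1}(\xi)$. By Fubini's theorem,
$$-\log L(h_0)=\int_{\xi_0}^\infty t\,d\xi\ \ge\int_{\xi_0}^\infty S^{-1}(\xi)\,d\xi=\int_0^1\{S(t)-\xi_0\}_+\,dt\ \ge\int_0^1S(t)\,dt-\xi_0 .$$
Integrating term by term,
$$\int_0^1S(t)\,dt=-2-\log2+1-(2\log2-1)+(1-\log2)=\log\frac e{16}.$$
Also $\xi_0-\log L(h_0)=\log[J_0/\{2\pi M(h_0)^2\}]$. Hence $J_0\ge2\pi(e/16)M(h_0)^2$, which proves (4).

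Finally, $M(h)\le\|f\|_\infty$, and $f*\phi_h\to f$ almost everywhere as $h\to0$. Thus $M(h)\to\|f\|_\infty$. □

### Proof of Theorem 2

*Lower bound.* Let $f\in\mathcal F$, and assume $J^*<\infty$. Put $m(h)=hM(h)$, where now $M(h)=\mathrm E\phi_h(\varepsilon)$. The heat equation $\partial_h\phi_h=h\phi_h''$ gives $M'(h)=hF(h)\le0$. Moreover,
$$m'(h)=\frac{\mathrm E\{\varepsilon^2e^{-\varepsilon^2/(2h^2)}\}}{\sqrt{2\pi}\,h^3},\qquad\text{so that}\qquad G(h)=\frac{m'(h/\sqrt2)}{4\sqrt\pi\,h^3}.$$
Consequently

$$J(h)=\frac{4\sqrt\pi\,h\,M'(h)^2}{m'(h/\sqrt2)}.\tag{8}$$

Define the continuous functions
$$\nu(h)=\begin{cases}1+\dfrac1{3\sqrt h},&h\le1,\\[2mm] 2-\dfrac2{3h^2},&h>1,\end{cases}\qquad\qquad \omega(h)=\begin{cases}1+\dfrac{\sqrt h}3,&h\le1,\\[2mm] \dfrac4{3h},&h>1.\end{cases}$$
They satisfy $\omega'=-h\nu'$ for $h\ne1$, so $(m\nu+M\omega)'=m'\nu+M'\omega$. The function $m\nu+M\omega$ tends to $f(0)$ as $h\to0$ and to $2/\sqrt{2\pi}$ as $h\to\infty$. Since $\int|M'|\omega\le\frac43f(0)$, the integral $N=\int_0^\infty m'\nu\,dh$ is finite, and

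$$f(0)=\frac2{\sqrt{2\pi}}+\int_0^\infty|M'|\,\omega\,dh-N.\tag{9}$$

By (8), $|M'(h)|^2\le J^*m'(h/\sqrt2)/(4\sqrt\pi h)$. The Cauchy–Schwarz inequality then yields
$$\int_0^\infty|M'|\,\omega\,dh\le\Big(\sqrt2\,N\cdot\frac{J^*I}{4\sqrt\pi}\Big)^{1/2}\le N+\frac{J^*I}{8\sqrt{2\pi}},\qquad I=\int_0^\infty\frac{\omega(h)^2}{h\,\nu(h/\sqrt2)}\,dh .$$
Substituting in (9) gives $\sqrt{2\pi}f(0)\le2+J^*I/8$. The ratio $\mathcal E(f)$ is scale invariant, so we may assume $\sqrt{2\pi}f(0)=4$. Then $J^*\ge16/I$ and $4f(0)^2=32/\pi$, whence
$$\mathcal E(f)\ge\frac{\pi}{2I}.$$

It remains to bound $I$. Let $\ell=2^{1/4}/3$. Substituting $h=y^2$, the integral over $(0,1)$ equals
$$\frac29\int_0^1\frac{(y+3)^2}{y+\ell}\,dy=\frac29\Big\{\frac{13}2-\ell+(3-\ell)^2\log\Big(1+\frac1\ell\Big)\Big\}<3.2533 .$$
Since $\nu\ge4/3$, the integral over $(1,\sqrt2)$ is at most $\frac43\int_1^{\sqrt2}h^{-3}dh=\frac13$. The integral over $(\sqrt2,\infty)$ equals $\frac23\log\frac32<0.2704$. Thus $I<3.858$ and $\mathcal E(f)>0.407$.

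*Upper bound.* Write $f_*(x)=A\varphi(\sqrt{|x|})$, where $A=45/16$, and put
$$\varphi(y)=1-2y+\tfrac{10}9y^2-\tfrac19y^3,\qquad \kappa(y)=-\tfrac12\varphi'(y)=1-\tfrac{10}9y+\tfrac16y^2 .$$
The function $\kappa$ is positive and decreasing on $[0,1.072]$. Also $\varphi(1)=0$ and $4\int_0^1y\varphi(y)\,dy=16/45$. Hence $f_*\in\mathcal F$.

Using integration by parts for $a(h)$,
$$a(h)=2A\int_0^1e^{-x^2/(2h^2)}\sqrt x\,\kappa(\sqrt x)\,dx,\qquad s(h)=2A\int_0^1e^{-\rho^2/h^2}\rho^2\varphi(\sqrt\rho)\,d\rho .$$
Write $a(h)^2$ as a double integral and substitute $x=\rho\sqrt{1+v}$, $x'=\rho\sqrt{1-v}$. The Jacobian is $\rho(1-v^2)^{-1/2}$, and we obtain

$$\frac{J(h)}{4A^2}=\frac bA\cdot\frac{\int_0^1e^{-\rho^2/h^2}\rho^2\,T(\sqrt\rho)\,d\rho}{\int_0^1e^{-\rho^2/h^2}\rho^2\,\varphi(\sqrt\rho)\,d\rho}.\tag{10}$$

Here, with $y_\pm=y(1\pm v)^{1/4}$,
$$T(y)=\frac1{2b}\int_{-1}^1\kappa(y_+)\kappa(y_-)\,1\{y_+\le1,\ y_-\le1\}\,(1-v^2)^{-1/4}\,dv .$$
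Since $T(0+)=\varphi(0)=1$, the right side of (10) tends to $b/A$ as $h\to0$. It therefore suffices to show that $T\le\varphi$ on $[0,1]$.

First let $y\le0.9$. Then $y_\pm\le0.9\cdot2^{1/4}<1.072$, so dropping the indicator can only increase $T$. The resulting polynomial involves the beta integrals
$$\beta_{ij}=\frac1{2b}\int_{-1}^1(1+v)^{(i-1)/4}(1-v)^{(j-1)/4}\,dv=2^{(i+j)/4}\,\frac{\mathrm B\big(\frac{i+3}4,\frac{j+3}4\big)}{\mathrm B\big(\frac34,\frac34\big)} .$$
To five decimals,
$$\beta_{10}=0.93578,\quad\beta_{11}=0.83463,\quad\beta_{20}=0.92704,\quad\beta_{21}=0.79404,\quad\beta_{22}=0.72948 .$$
Thus
$$T(y)\le1-\tfrac{20}9\beta_{10}y+\big(\tfrac{100}{81}\beta_{11}+\tfrac13\beta_{20}\big)y^2-\tfrac{10}{27}\beta_{21}y^3+\tfrac1{36}\beta_{22}y^4 .$$
Subtracting $\varphi$ and using $y^4\le0.9y^3$ gives
$$T(y)-\varphi(y)\le y\,(-0.0795+0.2284y-0.1647y^2).$$
The quadratic has negative discriminant, because $0.2284^2<0.0522<4(0.0795)(0.1647)$. Hence $T(y)\le\varphi(y)$.

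Now let $0.9\le y\le1$. The indicator forces
$$|v|\le y^{-4}-1\le5.242\,(1-y)\le0.5242,$$
and on this range $(1-v^2)^{-1/4}\le1.084$. The total weight of the admissible $v$ is therefore at most $4.75(1-y)$. The larger of $y_\pm$ is at least $y$, and the smaller is at least $(2y^4-1)^{1/4}$. Recall that $\varphi(y)/(1-y)=1-y+y^2/9$, which is decreasing on $[0,1]$.

For $0.9\le y\le0.925$,
$$\frac{T(y)}{1-y}\le4.75\,\kappa(0.9)\,\kappa(0.747)<0.169<1-y+\frac{y^2}9 .$$
For $0.925\le y<1$,
$$\frac{T(y)}{1-y}\le4.75\,\kappa(0.925)\,\kappa(0.825)<0.108<\frac19\le1-y+\frac{y^2}9 .$$
Thus $T\le\varphi$ throughout, and $\mathcal E(f_*)=b/A=16b/45$. □

### Proof of Corollary 1

The efficacy of quantile regression is at most $\|f\|_\infty^2/\{\tau(1-\tau)\}$. Those of CQR and Wilcoxon regression are at most $12\|f\|_\infty^2$.

For a concave score, put $t=1/(2\|f\|_\infty)$. For any $c$, the variable $|\varepsilon-c|$ is stochastically at least as large as a uniform variable on $[0,t]$. On $(0,\infty)$, $\chi'$ is nonincreasing and $\chi^2$ is nondecreasing. Also $\chi(x)\ge x\chi(t)/t$ on $[0,t]$. Hence
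$$0\le\mathrm E\chi'(\varepsilon-c)\le\frac{\chi(t)}t,\qquad \mathrm E\chi(\varepsilon-c)^2\ge\frac{\chi(t)^2}3 ,$$
and the efficacy is at most $3/t^2=12\|f\|_\infty^2$. Now apply Theorems 1 and 2. □

### Proof of Proposition 1

(i) Here $\sigma\to1$ and $f(0)\ge(2\pi\delta)^{-1/2}\to\infty$. For small $\delta$ and $h\ge c\sigma$ we have $J(h)\le1/s(c/2)$. This is bounded, because the standard normal component has weight tending to one.

(ii) Here $f(0)\le1$, so the proof of Corollary 1 bounds each listed efficacy by 12. We have
$$M(h)=\frac{1-w}{\sqrt{2\pi(1+h^2)}}+\frac w{\sqrt{2\pi(\delta^2+h^2)}} .$$
Thus $|M'(\delta)|\ge w/(4\sqrt\pi\delta^2)$, while $m'\le M\le1$. By (8), $J(\delta)\ge\delta^{-1/2}/(4\sqrt\pi)\to\infty$. □

### Proof of Theorem 3

Put $\lambda=\log n$, and let $\tilde O_p$ denote $O_p$ up to a fixed power of $\lambda$. Conditions (C2) and (C3), with the stability and approximation properties of $B$-splines (de Boor 2001), give the following facts.

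- We have $\|\mathbf D\|^2\le CK$, and the eigenvalues of $\Gamma=\mathrm E\,\mathbf D\mathbf D^T$ lie in $[c,C]$.
- There is $\boldsymbol\theta_0=(\boldsymbol\beta^T,\boldsymbol\gamma_0^T)^T$ with $Y=\mathbf D^T\boldsymbol\theta_0+R+\varepsilon$, where $R$ is a function of the covariates and $|R|\le CK^{-r}$.
- There is a spline matrix $\Pi_K$ with $\sup_u\|\Pi_K(u)-\Pi(u)\|\le C/K$.

Note that $K^{-r}\asymp\sqrt{K/n}=O(n^{-2/5})$ and $K=O(n^{1/5})$.

**Lemma 1** *Let $\psi=\rho'$ be a nonrandom odd function, possibly depending on $n$, such that*
$$|\psi|+|\psi''|\le C\lambda,\qquad|\psi'|\le1,\qquad\mathrm E\psi'(\varepsilon)\ge c\lambda^{-3/2}.$$
*Consider $\sum_i\rho(Y_i-\mathbf D_i^T\boldsymbol\theta)$ for a sample of size $n'\in[n_1,n]$. With probability tending to one, this function is strictly convex on $\|\boldsymbol\theta-\boldsymbol\theta_0\|\le2n^{-1/4}$ and has a stationary point at distance $\tilde O_p(\sqrt{K/n})$ from $\boldsymbol\theta_0$. The bounds are uniform over such $\psi$.*

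*Proof* Since $\mathrm E\|\mathbf D\|^4\le CK^2$, the averages of $\mathbf D_i\mathbf D_i^T$ and $\psi'(\varepsilon_i)\mathbf D_i\mathbf D_i^T$ differ from their means by $O_p(K/\sqrt{n'})$ in Frobenius norm. On the ball,
$$|R_i-\mathbf D_i^T(\boldsymbol\theta-\boldsymbol\theta_0)|=O(n^{-3/20}).$$
The averaged Hessian therefore equals $\mathrm E\psi'(\varepsilon)\,\Gamma+\tilde O_p(n^{-3/20})$ in operator norm, uniformly on the ball. Its eigenvalues exceed a positive multiple of $\lambda^{-3/2}$ with probability tending to one.

Since $\mathrm E\psi(\varepsilon)=0$, the averaged gradient at $\boldsymbol\theta_0$ has norm $O_p(\lambda\sqrt{K/n'}+K^{-r})$. Strong convexity gives the conclusion. □

*The selected bandwidth.* Apply Lemma 1 with $\psi=\tanh$. The pilot criterion is globally convex, so $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_0\|=\tilde O_p(n^{-2/5})$. The pilot residuals then differ from the errors by $\tilde O_p(n^{-3/10})$, uniformly in $i$.

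Let $\hat a(h)$ and $\hat s(h)$ be the averages of $\psi_h'$ and $\psi_h^2$ over these residuals, so that $\hat J=\hat a^2/\hat s$. The functions $\psi_h'$ and $\psi_h^2$ have Lipschitz constants at most $C/h$ and $Ch$. Their total variations are at most $C$ and $Ch^2$. The empirical distribution function of the first $n_1$ errors is uniformly within $O_p(n_1^{-1/2})$ of its mean. Hence
$$\sup_{1/\lambda\le h\le\lambda}\big\{|\hat a(h)-a(h)|+|\hat s(h)-s(h)|\big\}=\tilde O_p(n^{-3/10}).$$
Because $f$ is bounded below near zero, $s(h)\ge s(1/\lambda)\ge c\lambda^{-3}$ on this range. It follows that $\sup|\hat J-J|\to0$ in probability. The search intervals increase to $(0,\infty)$ and $J^*>0$. Thus $J(\hat h)\to J^*$ and $\hat J(\hat h)/J(\hat h)\to1$.

*The final estimator.* Condition on the first $n_1$ observations, and write $\psi=\psi_{\hat h}$, $a=a(\hat h)$, $s=s(\hat h)$ and $n_2=n-n_1$. With probability tending to one, $J(\hat h)\ge c$, and so $a\ge c\lambda^{-3/2}$.

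Maximizing $Q_{\hat h}$ is the same as minimizing the loss with score $\psi$. By Lemma 1, with probability tending to one, $\hat{\boldsymbol\theta}$ is the interior stationary point, and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|=\tilde O_p(\sqrt{K/n})$.

Put
$$d=R-\mathbf D^T(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)=\mathbf X^T(\boldsymbol\alpha-\hat{\boldsymbol\alpha})(U)-\mathbf Z^T(\hat{\boldsymbol\beta}-\boldsymbol\beta),\qquad \check{\mathbf Z}^K=\mathbf Z-\Pi_K(U)^T\mathbf X .$$
The vector $\check{\mathbf Z}^K$ is bounded and is a linear function of $\mathbf D$. Stationarity and Taylor expansion give
$$0=\frac1{n_2}\sum_i\check{\mathbf Z}_i^K\psi(\varepsilon_i)+\frac1{n_2}\sum_i\check{\mathbf Z}_i^K\psi'(\varepsilon_i)\,d_i+\tilde O_p(K/n).$$

The averages of $\check{\mathbf Z}_i^K\psi'(\varepsilon_i)\mathbf D_i^T$ and $\check{\mathbf Z}_i^K\psi'(\varepsilon_i)R_i$ differ from their means by $O_p(\sqrt{K/n})$ and $O_p(K^{-r}n^{-1/2})$, respectively. The second term above is therefore $a\,\mathrm E(\check{\mathbf Z}^Kd)+\tilde O_p(K/n)$, where the expectation holds $\hat{\boldsymbol\theta}$ fixed.

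Replacing $\check{\mathbf Z}^K$ by $\check{\mathbf Z}$ in this expectation, and in the first term, costs $\tilde O_p\{(nK)^{-1/2}\}$. Since $\mathrm E(\check{\mathbf Z}\mathbf X^T|U)=0$, we have $\mathrm E(\check{\mathbf Z}d)=-\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)$. Multiplying by $\sqrt{n_2/s}$ yields
$$\sqrt{n_2J(\hat h)}\;\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\frac1{\sqrt{n_2s}}\sum_i\check{\mathbf Z}_i\psi(\varepsilon_i)+\tilde O_p\big(Kn^{-1/2}+K^{-1/2}\big).$$

The remainder is $o_p(1)$. Conditionally, the normalized summands are independent, centred and bounded by $C\lambda^{5/2}n^{-1/2}$, and their sum has covariance $\Sigma$. This matrix is positive definite by (C2). The Lindeberg theorem and $n_2/n\to1$ give the stated limit.

The bound on $1/J^*$ follows from $J^*\ge1/\sigma^2$ and Theorem 2, or from Theorem 1 when $f$ is unbounded. □
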